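# Nonparametric principal subspace regression with an arbitrary smoother

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multivariate signal that varies with time or location is often driven by a few latent curves. If the $q$-dimensional subspace of $\mathbb R^p$ carrying the signal were known, one would rotate the $n$ observations and smooth each curve by whichever method suits it. Koudstaal, Yu, Kong and Yao showed that, for strong signals, estimating the subspace adds $O(qp/n)$ to the rate of a bounded linear smoother. We extend this to every smoother and to arbitrarily weak signals, with leading constant one. Our risk is at most that of the smoother with known subspace at noise variance $\sigma^2/(1-\delta)$, plus $K\sigma^2q(p-q)/n$ and a logarithmic remainder. No such bound holds for $\delta=0$, and the best $K$ is asymptotic to $\delta^{-1}\log(1/\delta)$ as $\delta\to0$. Well above the spectral threshold, $K$ drops to its optimal value $1+o(1)$, and for fixed $q$ polynomially many evaluations of the smoother suffice. Below the order of that threshold, exponentially many are necessary. For sparse loadings the dependence on $p$ becomes logarithmic.

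**Keywords:** Aggregation, factor model, nonlinear smoother, oracle inequality, principal subspace.

## 1 Introduction

Many experiments record a large number of channels against a common covariate, as when an array of electrodes is sampled over time. Smoothing the channels separately ignores that they are mixtures of a few underlying curves. Koudstaal, Yu, Kong and Yao (2019), cited below as KYKY, studied this situation through the model

$$y_i=F(x_i)+z_i,\qquad F=\sum_{k=1}^q f_ku_k,\qquad i=1,\dots,n, \tag{1}$$

where $U=(u_1\ \dots\ u_q)$ has orthonormal columns and the $z_i$ are independent $\mathcal N(0,\sigma^2I_p)$. They estimate $U$ by a singular value decomposition and smooth the rotated responses.

Their main theorem transfers a guarantee from one curve to the whole signal. If the smoother has risk $O(n^{-r})$ on each $f_k$, the estimate of $F$ has risk $O(qn^{-r}+qp/n)$. The theorem needs one linear smoother of bounded norm for all directions, $p=O(n)$, and $E\|\sin\Theta(\hat U,U)\|^4\le C(p/n)^2$. The last condition is verified when the norms of the $f_k$ are bounded away from zero. The journal version (Zhou et al., 2022) studies a two-step estimator in increasing dimension. Our references to theorem numbers are to the preprint.

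These requirements matter. Linear smoothers converge at suboptimal rates on curves with jumps, and one weak component can make $U$ impossible to estimate. Related work treats particular structures.

- For truncated series, rank-constrained least squares needs no condition on the singular values (Bunea, She and Wegkamp, 2011; Alquier and Marie, 2019). Wang and Zhou (2020) consider a kernel ridge version.
- Yang, Ma and Buja (2016) treat sparse singular vectors, and Wang, Lou and Pananjady (2023) treat a single vector in a union of subspaces.
- Cai, Li and Ma (2021) give entropy bounds for generally constrained singular subspaces with comparable singular values.

We know of no earlier bound that starts from an arbitrary smoother and uses only its risk at the true curves.

This paper gives such a bound and studies its optimality. First, we prove a transfer theorem with leading constant one for every measurable smoother. It only requires a list of subspaces, one of which is within a constant angle of the truth. Second, we construct such lists. One removes all conditions on dimension and singular values. Another gives the exact cost $\sigma^2q(p-q)/n$ for strong signals. A third exploits sparse loadings, a direction left open in Remark 2.4 of KYKY. Third, we prove that the comparison must be made at a slightly inflated noise level, and we find the asymptotically exact trade-off between the inflation and the additive cost. Lastly, we prove that exponential search cannot be avoided for weak signals. Unlike KYKY, we take $\sigma$ and a crude upper bound on the size of $F$ as known.

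Section 2 gives the procedure, the theorems and three examples. Section 3 proves the theorems from the lemmas stated in Section 4. Section 5 verifies the examples, and Section 6 proves the lemmas.

## 2 Proposed Methodology and Theoretical Guarantees

### 2.1 Notation

For a matrix $M$, we write $\|M\|$ for the spectral norm, $\|M\|_{\rm F}$ for the Frobenius norm, $\sigma_k(M)$ for the $k$th largest singular value, and $\Pi_M$ for the orthogonal projection onto its row space. A *frame* is a $p\times q$ matrix with orthonormal columns. For frames $V$ and $U$,
$$\|\sin\Theta(V,U)\|^2=1-\sigma_q^2(V^\top U).$$
The letters $G,G',G_j$ denote matrices with independent standard normal entries, independent of each other and of the data.

### 2.2 Principal subspace regression with a general smoother

We condition on the design, which is arbitrary, and identify each function with its values at $x_1,\dots,x_n$. Model (1) becomes $Y=F+Z$ with $F=Uf$, where $f\in\mathbb R^{q\times n}$ and $1\le q\le\min(p,n)$. The rows of $f$ need not be orthogonal or linearly independent. The loss is $R_n(\hat F)=n^{-1}\|\hat F-F\|_{\rm F}^2$. We assume that $\sigma$ is known, together with a number $b\ge1$ such that $\|F\|_{\rm F}\le\sigma b$.

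A *smoother* is any measurable map $T:\mathbb R^{q\times n}\to\mathbb R^{q\times n}$. It may depend on the design, treat the rows differently, or couple them. For $0\le\delta<1$, its *oracle risk* is

$$\mathcal R_\delta(T,f)=\frac1nE\big\|T\{f+\sigma(1-\delta)^{-1/2}G\}-f\big\|_{\rm F}^2 .$$

Thus $\mathcal R_0$ is the risk of $U\,T(U^\top Y)$, the estimate available when $U$ is known.

The construction rests on the identity $V^\top Y=(V^\top U)f+V^\top Z$. A wrong frame $V$ only attenuates and mixes the curves, through a $q\times q$ matrix. If we guess that matrix and invert it, we recover the oracle's data with somewhat more noise.

Fix $\delta\in(0,1)$ and weights $w_0\ge0$, $w_1>1-\delta$, $w_2>0$ that sum to one. Put $m=(1-\delta)/w_1$ and $\eta=1-m$. Using the sample cloning of Nemirovski (2000), define, for each $j$ with $w_j>0$,

$$Y_j=Y+\sigma\Big(w_j^{-1/2}G_j-\sum_{l=0}^2w_l^{1/2}G_l\Big).$$

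Corresponding entries of the terms added to $Y_j$ and $Y_k$ have covariance $\sigma^2(1_{j=k}/w_j-1)$. Hence the $Y_j$ are independent observations of $F$ with noise variances $\sigma^2/w_j$.

Let $\epsilon=1/(7b^3)$. Let $\mathcal A$ be a maximal $\epsilon$-separated set, in spectral norm, among the $q\times q$ matrices with all singular values in $[m^{1/2},1]$. It is an $\epsilon$-net of these matrices. A comparison of volumes gives $|\mathcal A|\le(1+2/\epsilon)^{q^2}\le(15b^3)^{q^2}$.

*General Estimation Procedure.*

*Step 1.* Using only $Y_0$ and independent randomness, form a list of frames $V_1,\dots,V_N$, where $N$ is nonrandom.

*Step 2.* For each $V$ in the list and each $A\in\mathcal A$, set
$$W=A^{-1}V^\top Y_1+\sigma w_1^{-1/2}\big(m^{-1}I_q-A^{-1}A^{-\top}\big)^{1/2}G .$$
Let $g$ be the projection of $T(W)$ onto the Frobenius ball of radius $\sigma b$, and form the candidate
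$$H=VAg+(I_p-VV^\top)Y_1\Pi_g . \tag{2}$$

*Step 3.* Let $H_j$ run over these candidates and the zero matrix, with equal prior weights $\pi_j$. Draw $\tau$ uniformly from $(0,w_2)$, set $Y'=Y_2+\sigma(1/\tau-1/w_2)^{1/2}G'$, and return
$$\hat F=\sum_j\rho_jH_j,\qquad \rho_j\propto\pi_j\exp\{-\tau\|Y'-H_j\|_{\rm F}^2/(2\sigma^2)\},\qquad\sum_j\rho_j=1 .$$

The second term in (2) regresses the unused part of $Y_1$ on the fitted curves, which restores the signal missed by $V$.

When $T(W)=WL^\top$ applies one linear smoother to all rows, as in KYKY, no net is needed. In this *linear case* we take $A=I_q$ and $g=V^\top Y_1L^\top$ in (2).

### 2.3 Theoretical guarantees

We first assume that Step 1 succeeds, and then show how to carry it out.

**Theorem 2.1.** *Suppose that, with probability at least $1-\alpha$, the list contains a frame $V$ with $\|\sin\Theta(V,U)\|^2\le\eta$. Then, for every smoother $T$,*

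$$E\{R_n(\hat F)\}\le\mathcal R_\delta(T,f)+\frac{\sigma^2}{n}\left\{\frac{q(p-q)}{w_1}+\frac{2\log N+D}{w_2}\right\}+\frac{\alpha\|F\|_{\rm F}^2}{n},$$

*where $D=6q^2\log(4b)$. In the linear case one may take $D=2$.*

**Remark 2.1.** No continuity of $T$ is assumed, and only its risk at the true $f$ enters. The angle may be constant, whereas KYKY require it to be of order $(p/n)^{1/2}$. Since the list is charged only through $\log N$, it can be drawn without looking at the data.

For $0<w<\delta$ define
$$K(\delta,w)=\frac1{1-w}+\frac1w\log\frac{1-w}{\delta-w}.$$

**Theorem 2.2.** *Let $T$ be any smoother and let $0<w<\delta<1$.*

*(a) (Any signal.) Take $w_0=0$ and $w_2=w$. Let the list consist of $N=\lceil 2\log(4b)\binom pq\eta^{-q(p-q)/2}\rceil$ independent uniformly distributed frames. Then*
$$E\{R_n(\hat F)\}\le\mathcal R_\delta(T,f)+\frac{\sigma^2}n\left\{K(\delta,w)\,q(p-q)+\frac{9q^2\log(4pb)}w\right\}.$$

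*(b) (Strong signal.) Take $w_0=w_2=\delta/3$, $N=1$, and let $V_1$ hold the top $q$ left singular vectors of $Y_0$. Put $\bar p=p+\log(4b)$. If*
$$\sigma_q^2(F)\ge2304\,\sigma^2\delta^{-2}\{\bar p+(n\bar p)^{1/2}\}, \tag{3}$$
*then*
$$E\{R_n(\hat F)\}\le\mathcal R_\delta(T,f)+\frac{\sigma^2}n\left\{\frac{q(p-q)}{1-\delta}+\frac{19q^2\log(4b)}\delta\right\}.$$

*(c) (Unknown rank and sparsity.) Given a smoother $T_k$ for each rank $k$, there is one estimator with the following property. For every $q$ and $s$, if $U$ has $q$ columns and $s$ nonzero rows, then*
$$E\{R_n(\hat F)\}\le\mathcal R_\delta(T_q,f)+\frac{\sigma^2}n\left\{K(\delta,w)\,q(s-q)+\frac{2s\log(ep/s)+13q^2\log(4pb)}w\right\}.$$

**Remark 2.2.** Suppose that $q$ is fixed, $b$ is polynomial in $n$, and the oracle risk is $O(n^{-r})$ with $r<1$. Part (c) retains this rate whenever $s\log p=O(n^{1-r})$. The corresponding condition in KYKY is $p=O(n^{1-r})$.

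To assess these bounds, define the price of not knowing the subspace by
$$\mathcal P_\delta=\sup_T\ \inf_{\hat F}\ \sup_{U,\ \|f\|_{\rm F}\le\sigma b}\ \frac n{\sigma^2}\big[E\{R_n(\hat F)\}-\mathcal R_\delta(T,f)\big].$$
Here $T$ ranges over bounded smoothers and $\hat F$ over all estimators, which may depend on $T$ in any way. Let $\kappa_\delta$ be the positive root of $\log(1+\kappa)=\delta\kappa$.

**Theorem 2.3.** *(a) For each $\lambda>0$ there is an $f$ with $ff^\top=\lambda\sigma^2I_q$ such that every estimator, even one that knows $f$, satisfies*
$$\sup_UE\{R_n(\hat F)\}\ge\frac{\sigma^2q(p-q)}n\cdot\frac{\lambda}{\lambda+p-q+3}.$$

*(b) Suppose that $p-q\to\infty$, $q(p-q)=o\{\min(n,b^2)\}$ and $q\log(pb)=o(p-q)$. Then $\mathcal P_0/\{q(p-q)\}\to\infty$, and for fixed $\delta\in(0,1)$,*
$$\max(1,\kappa_\delta)\le\liminf\frac{\mathcal P_\delta}{q(p-q)}\le\limsup\frac{\mathcal P_\delta}{q(p-q)}\le\inf_{0<w<\delta}K(\delta,w).$$
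*The two outer expressions are both asymptotic to $\delta^{-1}\log(1/\delta)$ as $\delta\to0$, and both tend to one as $\delta\to1$.*

**Remark 2.3.** The constant smoother $T\equiv f$ has zero oracle risk. So part (a) shows that the coefficient of $q(p-q)$ in Theorem 2.2(b) is optimal as $\delta\to0$. Part (b) shows that the noise inflation cannot be dropped, and that Theorem 2.2(a) has the exact constant at both ends of the range of $\delta$. For intermediate $\delta$ a bounded factor separates the two bounds, and we do not determine the exact value.

The list in Theorem 2.2(a) is exponentially long. This is unavoidable if $T$ can only be evaluated.

**Theorem 2.4.** *Let $q=1$, $\delta\le1/2$, $p\to\infty$ and $p=o(n)$. There is an absolute constant $c>0$ such that the following holds for large $n$. Consider any randomized procedure whose only access to $T$ is through at most $e^{cp}$ adaptively chosen evaluations. Then there are $T$ and $F=Uf$, with $c(np)^{1/2}\le\|F\|_{\rm F}^2/\sigma^2\le(np)^{1/2}$, for which*
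$$\mathcal R_\delta(T,f)\le\sigma^2/n\qquad\text{and}\qquad E\{R_n(\hat F)\}\ge c\,\sigma^2(p/n)^{1/2}.$$

**Remark 2.4.** Hence, when $\log b=O(p)$, the order $(np)^{1/2}$ in (3) cannot be lowered by any procedure that uses $e^{o(p)}$ evaluations. No complexity conjecture is involved.

In the following examples $\sigma$ and $B$ are fixed and $\max_k\|f_k\|_\infty\le B$. Details are in Section 5.

*Example 1* (Linear smoothers). Suppose that $L$ attains the rate $r<1$ in the sense of KYKY, so that its oracle estimates satisfy $E\|\hat f_k^o-f_k\|_n^2\le Cn^{-r}$, where $\|\cdot\|_n^2$ is the mean square over the design. Then
$$E\{R_n(\hat F)\}\le2Cqn^{-r}+\sigma^2\{14qp+16\log(4b)\}/n\lesssim qn^{-r}+qp/n .$$
This is the rate in their Theorem 2.1, with no condition on $\|L\|$, $p$ or the singular values. If in addition the design is uniform, $q$ and the $f_k$ are fixed, the $f_k$ are nonzero and orthogonal, $p\to\infty$ and $p=o(n)$, one singular value decomposition gives
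$$E\{R_n(\hat F)\}\le\{1+o(1)\}\Big\{\sum_{k=1}^qE\|\hat f_k^o-f_k\|_n^2+\frac{\sigma^2q(p-q)}n\Big\}.$$

*Example 2* (Curves with jumps). Let the $f_k$ have uniformly bounded total variation on $[0,1]$, and let the design be equispaced. Total variation denoising gives
$$E\{R_n(\hat F)\}\lesssim qn^{-2/3}+\{qp+q^2\log(pn)\}/n .$$
No linear smoother has worst-case rate faster than $n^{-1/2}$ on this class (Donoho and Johnstone, 1998). The theorem of KYKY therefore yields at best $qn^{-1/2}+qp/n$.

*Example 3* (Exact minimax constants). Let $\mathcal F\subset[-B,B]^n$ be compact and star-shaped about zero, with minimax risk $\mathfrak m_n$ for a single curve. Let $\mathfrak M_n$ be the minimax risk in (1) over all $U$ and all $f_1,\dots,f_q\in\mathcal F$. If $p+q\log n=o(n\mathfrak m_n)$, then $\mathfrak M_n=\{1+o(1)\}\,q\,\mathfrak m_n$. Thus the scalar minimax constant carries over, whether or not a linear method attains it.

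### 2.4 Implementation and parameter tuning

The bound $b$ enters the risk only through its logarithm, so it can be chosen generously. When constants are unimportant one may take $\delta=1/2$ and $w=1/4$, for which $K<6$. The smoother should be tuned for noise variance $\sigma^2/(1-\delta)$.

Theorem 2.2(b) uses one singular value decomposition and at most $(15b^3)^{q^2}$ evaluations of $T$, or a single evaluation in the linear case. Each candidate is a $p\times q$ matrix times $g$, so $\hat F$ extends off the design whenever the output of $T$ does. Replacing $\hat F$ by $E(\hat F\mid Y)$ removes the randomization without increasing the risk.

## 3 Proofs of Main Theorems

By rescaling we take $\sigma=1$.

**Proof of Theorem 2.1.** The candidates are independent of $Y_2$, so Lemma 4.1 gives
$$E\|\hat F-F\|_{\rm F}^2\le E\min_j\|H_j-F\|_{\rm F}^2+\frac2{w_2}\log(N|\mathcal A|+1). \tag{4}$$
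Condition on the list. If it has no frame with the stated property, use the zero candidate. This case contributes at most $\alpha\|F\|_{\rm F}^2$.

Otherwise let $V$ be the first such frame, and put $A_*=V^\top U$ and $Q=I_p-VV^\top$. The singular values of $A_*$ lie in $[m^{1/2},1]$. Choose $A\in\mathcal A$ with $\|A-A_*\|\le\epsilon$, and let $W,g,H$ correspond to $(V,A)$. Write $Y_1=Uf+w_1^{-1/2}Z_1$, where $Z_1$ is standard Gaussian.

We first bound the error of $g$. The columns of $W$ are independent Gaussian vectors with covariance $(mw_1)^{-1}I_q=(1-\delta)^{-1}I_q$. Moreover
$$\|EW-f\|_{\rm F}=\|A^{-1}(A_*-A)f\|_{\rm F}\le\epsilon b\,m^{-1/2}.$$
By Pinsker's inequality, the total variation distance between the laws of $W$ and $f+(1-\delta)^{-1/2}G$ is at most $(1-\delta)^{1/2}\epsilon b\,m^{-1/2}/2\le\epsilon b/2$. Projection onto the ball does not increase the distance to $f$, and $\|g-f\|_{\rm F}^2\le4b^2$. Therefore
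$$E\|g-f\|_{\rm F}^2\le n\mathcal R_\delta(T,f)+2\epsilon b^3. \tag{5}$$

We next split the error of $H$ along $V$ and its complement. Since $V^\top(H-F)=A_*(g-f)+(A-A_*)g$,
$$\|V^\top(H-F)\|_{\rm F}^2\le\|A_*(g-f)\|_{\rm F}^2+5\epsilon b^2 .$$
Since $g(I_n-\Pi_g)=0$,
$$Q(H-F)=QU(g-f)(I_n-\Pi_g)+w_1^{-1/2}QZ_1\Pi_g ,$$
and the two terms on the right are orthogonal. The matrix $g$ is a function of $(V^\top Z_1,G)$, which is independent of $QZ_1$. Hence $E\|QZ_1\Pi_g\|_{\rm F}^2=(p-q)E\operatorname{rank}(g)\le q(p-q)$.

Finally, $\|A_*h\|_{\rm F}^2+\|QUh\|_{\rm F}^2=\|h\|_{\rm F}^2$ for every $h\in\mathbb R^{q\times n}$. Adding the two parts gives
$$E\|H-F\|_{\rm F}^2\le E\|g-f\|_{\rm F}^2+\frac{q(p-q)}{w_1}+5\epsilon b^2. \tag{6}$$
The discretization errors in (5) and (6) total at most $7\epsilon b^3=1$. The claim follows from (4), because
$$1+2\log(N|\mathcal A|+1)\le2\log N+2q^2\log(30e^{1/2}b^3)\le2\log N+6q^2\log(4b).$$

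In the linear case put $g'=A_*^{-1}g$. Then $H=VA_*g'+QY_1\Pi_{g'}$, so (6) holds with $g'$ in place of $g$ and $\epsilon=0$. Also
$$E\|g'-f\|_{\rm F}^2=\|fL^\top-f\|_{\rm F}^2+w_1^{-1}\|A_*^{-1}\|_{\rm F}^2\|L\|_{\rm F}^2\le n\mathcal R_\delta(T,f),$$
since $\|A_*^{-1}\|_{\rm F}^2\le q/m$. There are $N+1$ candidates, and $2\log(N+1)\le2\log N+2$. ∎

**Proof of Theorem 2.2.** (a) Here $\eta=(\delta-w)/(1-w)$. By Lemma 4.2 each frame succeeds with probability at least $\pi_*=\eta^{q(p-q)/2}/\binom pq$. So we may take $\alpha=e^{-N\pi_*}\le(4b)^{-2}$. Also $N\le\{2\log(4b)+1\}/\pi_*\le4b/\pi_*$, which gives
$$2\log N\le q(p-q)\log(1/\eta)+2q\log p+2\log(4b). \tag{7}$$
Apply Theorem 2.1 and use $D+2q\log p+2\log(4b)+1/16\le9q^2\log(4pb)$.

(b) Here $\eta=(\delta/3)/(1-2\delta/3)\ge\delta/3$. Apply Lemma 4.3 to $w_0^{1/2}Y_0$, with $\lambda=\delta\sigma_q^2(F)/3$. Put $\gamma_0=(768\bar p/\delta)^{1/2}$. Condition (3) gives $\lambda\ge\gamma_0^2+2\gamma_0n^{1/2}$, so $\gamma\ge\gamma_0$ and $\eta\gamma^2\ge256\bar p$. We may therefore take $\alpha=4e^{-2\bar p}\le1/(4b^2)$. The result follows from Theorem 2.1, since $3D/\delta+1/4\le19q^2\log(4b)/\delta$.

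(c) For each $k\le\min(p,n)$ and each $S\subset\{1,\dots,p\}$ with $|S|\ge k$, form the candidates of part (a), including zero, from the rows in $S$ using $T_k$. Fill the other rows with zeros. Spread the prior weight $p^{-2}\binom p{|S|}^{-1}$ evenly over this group. The total weight is at most one, and we run Step 3 on all groups together.

For the true $q$ and the true support $S$, the rows in $S$ follow model (1) in dimension $s$, and $F$ vanishes elsewhere. By Lemma 4.1, the bound in (a) holds with $s$ in place of $p$, once we add
$$\frac2w\log\Big\{p^2\binom ps\Big\}\le\frac{4\log p+2s\log(ep/s)}w$$
inside the braces. ∎

**Proof of Theorem 2.3.** Both parts use the following prior. Take $q$ disjoint blocks of $n'=\lfloor n/q\rfloor$ columns, and unit vectors $c_1,\dots,c_M\in\mathbb R^{n'}$. Let $f_k$ equal $\lambda^{1/2}c_{J_k}$ on block $k$ and zero elsewhere, where the $J_k$ are independent and uniform on $\{1,\dots,M\}$. Let $U$ be an independent uniform frame.

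When estimating block $k$, reveal $u_l$ for all $l\ne k$. This cannot increase the Bayes risk. Given these vectors, $u_k$ is uniform on the unit sphere of their orthogonal complement, which has dimension $p'=p-q+1$. The other blocks, and the components of block $k$ along the revealed vectors, are then independent of $(u_k,J_k)$. So the Bayes risk under $\|\cdot\|_{\rm F}^2$ is at least $q\mathcal B$, where $\mathcal B$ is the Bayes risk for the mean of
$$X=\lambda^{1/2}uc_J^\top+G\in\mathbb R^{p'\times n'},$$
with $u$ and $J$ independent and uniform.

(a) We may assume $p>q$. Take $M=1$ and write $y=Xc_1=\lambda^{1/2}u+z$. By rotational symmetry, the posterior mean of $u$ is a multiple of $y$. Its squared distance from $u$ is therefore at least the squared sine of the angle between $u$ and $y$. This equals $\|z_\perp\|^2/\|y\|^2$, where $z_\perp$ is the part of $z$ orthogonal to $u$. The identity $E\{\chi^2_kh(\chi^2_k)\}=kEh(\chi^2_{k+2})$ and Jensen's inequality give
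$$\mathcal B\ge\lambda(p'-1)\,E\frac1{(\lambda^{1/2}+\xi)^2+\chi^2_{p'+1}}\ge\frac{\lambda(p'-1)}{\lambda+p'+2},$$
where $\xi$ is standard normal and independent of the chi-squared variable.

(b) The upper bound follows from Theorem 2.2(a). For the lower bound of one, use part (a) with $T\equiv f$ and $\lambda=\kappa p'$, and then let $\kappa\to\infty$. For each fixed $\kappa$, the constraint $q\lambda\le b^2$ holds eventually.

Now let $\delta\in[0,1)$ and fix any $\kappa>0$ with $\log(1+\kappa)>\delta\kappa$. This means $\kappa<\kappa_\delta$ if $\delta>0$, and allows every $\kappa$ if $\delta=0$. It suffices to prove $\liminf\mathcal P_\delta/\{q(p-q)\}\ge\kappa$. We build a family of curves that the oracle can identify but that $X$ does not reveal. The argument is of the all-or-nothing type (Niles-Weed and Zadik, 2020), and the exponent $\kappa-\log(1+\kappa)$ is familiar from spiked Wishart models (Perry et al., 2018).

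Put $t=1-\delta$ and choose $t',t''$ with
$$1-\kappa^{-1}\log(1+\kappa)<t'<t''<t .$$
Let $\lambda=\kappa p'$, $M=\lceil e^{t'\lambda/2}\rceil$ and $\varepsilon=(5\log M/n')^{1/2}$. Then $\varepsilon\to0$. By Hoeffding's inequality and a union bound, independent normalized sign vectors satisfy $|\langle c_i,c_j\rangle|\le\varepsilon$ for all $i\ne j$ with positive probability. Fix such vectors.

Let $T$ replace row $k$ by the nearest of the $M$ possible values of $f_k$. It selects the largest of $M$ scores, which after scaling are $\mathcal N\{(t\lambda)^{1/2}\langle c_{J_k},c_j\rangle,1\}$. Comparing the scores with $(t''\lambda)^{1/2}$ bounds the error probability, for large $n$, by
$$\exp\{-(\sqrt t-\sqrt{t''})^2\lambda/2\}+M\exp\{-(\sqrt{t''}-\varepsilon)^2\lambda/2\}\le e^{-c\lambda},$$
where $c>0$ does not depend on $n$. Thus $n\mathcal R_\delta(T,f)\le4q\lambda e^{-c\lambda}=o(q)$ on the support of the prior.

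It remains to prove $\mathcal B=\lambda-o(\lambda)$. With $dv$ the uniform probability on the unit sphere of $\mathbb R^{p'}$, let
$$\ell_j=\int\exp\{\lambda^{1/2}\langle Xc_j,v\rangle-\lambda/2\}\,dv,\qquad\ell=\frac1M\sum_j\ell_j .$$
The posterior probability of the true index is $\ell_J/(M\ell)$. Since $\ell$ is the density of $X$ relative to pure noise, $\Pr(\ell\le1/p')\le1/p'$.

One coordinate of $v$ has density at most $\sqrt{p'}(1-x^2)^{(p'-3)/2}$. Define the 1-Lipschitz function $\psi(a)=\max_{|x|<1}\{ax+\frac12\log(1-x^2)\}$. Then
$$\log\ell_J\le\log(2\sqrt{p'})-\frac\lambda2+(p'-3)\,\psi\Big(\frac{\lambda^{1/2}\|Xc_J\|}{p'-3}\Big).$$
The argument of $\psi$ tends in probability to $\{\kappa(1+\kappa)\}^{1/2}$. At that point the maximizer has $x^2=\kappa/(1+\kappa)$, and $\psi$ equals $\kappa-\frac12\log(1+\kappa)$. Therefore
$$\frac2{p'}\log\frac{\ell_J}M\le\kappa-\log(1+\kappa)-t'\kappa+o_P(1),$$
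and the constant on the right is negative. So the posterior probability of the true index tends to zero in probability, and hence in mean.

Let $(u',J')$ be a draw from the posterior, conditionally independent of $(u,J)$ given $X$. Then
$$\lambda-\mathcal B=\lambda E\|E(uc_J^\top\mid X)\|_{\rm F}^2=\lambda E\{\langle u,u'\rangle\langle c_J,c_{J'}\rangle\}\le\lambda\{\varepsilon+\Pr(J'=J)\}=o(\lambda).$$

Finally, the equation defining $\kappa_\delta$ gives $\kappa_\delta\sim\delta^{-1}\log(1/\delta)$ as $\delta\to0$. The choice $w=\delta\{1-1/\log(1/\delta)\}$ gives the same asymptotics for $K$. As $\delta\to1$, the choice $w=(1-\delta)^{1/2}$ gives $K\to1$, and $\kappa_\delta\to0$. ∎

**Proof of Theorem 2.4.** We compare the procedure with a run in which $T$ gives no information, a standard device in oracle complexity (Nemirovski and Yudin, 1983).

Let $c_0=1/5120$, $\theta=c_0(p/n)^{1/2}$ and $\lambda=n\theta$. For large $n$ we have $\lambda\ge c_0p$. Regard $f$ as a vector. Draw $u$ uniformly on the sphere and, independently, $f\sim\mathcal N(0,\theta I_n)$, and let $F=uf^\top$. Define
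$$T_f(v)=f\cdot1\{\|v\|\le2\sqrt n,\ \langle v,f\rangle\ge\lambda/2\}.$$

Given $u$, the matrix $Y$ has the law of $(I_p+\theta uu^\top)^{1/2}G$. By (9) below, with probability tending to one, all eigenvalues of $YY^\top$ lie between $(\sqrt n-2\sqrt p)^2$ and $(1+\theta)(\sqrt n+2\sqrt p)^2$. Call this event $\mathcal E$. On $\mathcal E$, for large $n$, we have $\|Y\|\le2\sqrt n$, and the eigenvalues differ by at most $9(np)^{1/2}$.

The posterior density of $u$ relative to the uniform law is proportional to $\exp\{\theta\|Y^\top u\|^2/(2+2\theta)\}$. On $\mathcal E$ it is therefore at most $e^{5c_0p}$. The uniform law gives $\{|\langle a,u\rangle|\ge x\}$ mass at most $2e^{-px^2/2}$ for each unit vector $a$. So, for any unit vector $a$ computed from $Y$ and independent randomness,
$$\Pr\{|\langle a,u\rangle|\ge1/16,\ \mathcal E\}\le2e^{5c_0p-p/512}=2e^{-p/1024}. \tag{8}$$

Run the procedure with $T\equiv0$. Its queries and its output $\hat F_0$ depend only on $Y$ and its own randomness. Let $v$ be one of these queries, with $\|v\|\le2\sqrt n$. Given that randomness, $Y$ and $u$, the variable $\langle v,f\rangle$ is normal with mean $\theta\langle Yv,u\rangle/(1+\theta)$ and variance at most $4\lambda$. On $\mathcal E$ we have $\|Yv\|\le4n$. The mean is thus at most $\lambda/4$, unless the event in (8) occurs for $a=Yv/\|Yv\|$. Hence
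$$\Pr\{T_f(v)\ne0,\ \mathcal E\}\le2e^{-p/1024}+e^{-\lambda/128}.$$
For small $c$, a union bound over $e^{cp}$ queries shows that the runs with $T_f$ and with $T\equiv0$ coincide with probability tending to one.

Suppose that $\|\hat F_0-uf^\top\|_{\rm F}\le\|f\|/4$. The top left singular vector $a$ of $\hat F_0$ then satisfies $\|a^\top\hat F_0\|\ge3\|f\|/4$, and so $|\langle a,u\rangle|\ge1/2$. By (8), this has probability tending to zero. Also $\|f\|^2/\lambda\to1$ in probability. There is therefore a fixed pair $(u,f)$, with $0.9\lambda\le\|f\|^2\le1.1\lambda$, for which the run with $T_f$ has squared error above $\|f\|^2/16$ with probability at least $1/2$. This proves the lower bound, after decreasing $c$.

For this $f$, the oracle's input is $v=f+(1-\delta)^{-1/2}G$, with noise variance at most two. Since $\lambda=o(n)$, Gaussian tail bounds show that $\langle v,f\rangle<\lambda/2$ or $\|v\|>2\sqrt n$ with probability at most $2e^{-c'\lambda}$, for an absolute $c'>0$. Thus $n\mathcal R_\delta(T_f,f)\le2.2\lambda e^{-c'\lambda}\to0$. ∎

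## 4 Relevant Lemmas for Main Theorems

The first lemma is a continuous-time form of the progressive mixture bound (Yang, 2000; Catoni, 2004). The derivative identity in its proof is a case of the formula of Verdú (2010).

**Lemma 4.1.** *Let $\sigma=1$. Let the $H_j$ be finitely many fixed matrices, with weights $\pi_j>0$ and $\sum_j\pi_j\le1$. The output of Step 3 satisfies*
$$E\|\hat F-F\|_{\rm F}^2\le\min_j\Big\{\|H_j-F\|_{\rm F}^2+\frac2{w_2}\log\frac1{\pi_j}\Big\}.$$

The second bounds the chance that a random frame is adequate. The exact law of the largest angle was studied by Absil, Edelman and Koev (2006).

**Lemma 4.2.** *If $V$ is a uniformly distributed frame and $0<\eta<1$, then*
$$\Pr\{\|\sin\Theta(V,U)\|^2\le\eta\}\ge\eta^{q(p-q)/2}\Big/\binom pq .$$

The third is a tail version of the perturbation bound of Cai and Zhang (2018), and its proof follows their idea.

**Lemma 4.3.** *Let $X=UM+G$, where $M\in\mathbb R^{q\times n}$ and $\sigma_q^2(M)=\lambda$. Let $\hat U$ hold the top $q$ left singular vectors of $X$, and put $\gamma=\sqrt{n+\lambda}-\sqrt n$. If $0<\eta<1$ and $\eta\gamma^2\ge256p$, then*
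$$\Pr\{\|\sin\Theta(\hat U,U)\|^2>\eta\}\le4\exp(-\eta\gamma^2/128).$$

We also use Theorem II.13 of Davidson and Szarek (2001). For a $k\times l$ standard Gaussian matrix $G$ and $x>0$, each of the inequalities
$$\|G\|\le\sqrt l+\sqrt k+x,\qquad\min_{\|v\|=1}\|G^\top v\|\ge\sqrt l-\sqrt k-x \tag{9}$$
fails with probability at most $e^{-x^2/2}$.

## 5 Details on Examples and Attained Rates

Throughout take $b=\max\{1,B(qn)^{1/2}/\sigma\}$, so that $\log(4b)=O(\log n)$.

### 5.1 Linear smoothers

The bias of a linear smoother does not depend on the noise level, so $\mathcal R_\delta\le\mathcal R_0/(1-\delta)$. Use the random list with $\delta=1/2$ and $w=1/4$. Theorem 2.1 with $D=2$, together with (7), bounds the additive term by
$$\sigma^2\{6qp+8q\log p+16\log(4b)\}/n .$$
Averaging over the design gives the first claim.

For the second claim, apply Hoeffding's inequality to the entries of $ff^\top/n$. It gives $\sigma_q^2(F)\ge cn$, for some $c>0$, outside an event of exponentially small probability. Use the list of Theorem 2.2(b) with $\delta=\max\{(\bar p/n)^{1/5},p^{-1/2}\}\to0$. Outside the exceptional event, (3) holds for large $n$. With $D=2$, the remainder is at most $7\sigma^2/(n\delta)=o(p/n)$. On the exceptional event, use Theorem 2.1 with $\alpha=1$ and $\|F\|_{\rm F}^2/n\le qB^2$. The extra contribution is exponentially small.

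### 5.2 Curves with jumps

Suppose that a vector in $\mathbb R^n$ has total variation at most $\Lambda$ and is observed in Gaussian noise of variance $v$. Least squares under this constraint has average squared error at most
$$C\max\{(v\Lambda/n)^{2/3},\ v\log(en)/n\}$$
in expectation, with $C$ absolute (Guntuboyina et al., 2020, Theorem 2.1). Let $T$ apply this estimator to each row, and use Theorem 2.2(a) with $\delta=1/2$ and $w=1/4$.

### 5.3 Exact minimax constants

Since $\mathcal F$ is compact, $\mathfrak m_n$ is the supremum of the Bayes risks. Fixing $U$ and giving the rows of $f$ independent, nearly least favourable priors yields $\mathfrak M_n\ge q\mathfrak m_n$.

Conversely, let $S$ be a nearly minimax estimator of one curve, and put $t=1-\delta$. Since $t^{1/2}\mathcal F\subset\mathcal F$, the map $v\mapsto t^{-1/2}S(t^{1/2}v)$ has maximal risk at noise variance $\sigma^2/t$ at most $1/t$ times that of $S$ at variance $\sigma^2$. Theorem 2.2(a) then gives
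$$\mathfrak M_n\le\frac{q\mathfrak m_n}{1-\delta}+\frac{C_\delta\,\sigma^2q\{p+q\log(4pb)\}}n .$$
The assumption implies $p=o(n)$, so the last term is $o(q\mathfrak m_n)$. Let $n\to\infty$ and then $\delta\to0$.

## 6 Proofs of Auxiliary Lemmas

**Proof of Lemma 4.1.** Normalizing the weights leaves $\hat F$ unchanged and lowers the bound, so assume $\sum_j\pi_j=1$. Given $\tau$, we have $Y'=F+\tau^{-1/2}\xi$ with $\xi$ standard Gaussian. Put $d_j=H_j-F$. Then $\rho_j\propto\pi_j\exp(\sqrt\tau\langle\xi,d_j\rangle-\tau\|d_j\|_{\rm F}^2/2)$, and $\hat F-F=\bar d$, where $\bar d=\sum_j\rho_jd_j$. For fixed $\tau$ define
$$\phi(\tau)=-E\log\sum_j\pi_j\exp\big(\sqrt\tau\langle\xi,d_j\rangle-\tau\|d_j\|_{\rm F}^2/2\big).$$
This function is continuous with $\phi(0)=0$. For $\tau>0$,
$$2\phi'(\tau)=E\sum_j\rho_j\|d_j\|_{\rm F}^2-\tau^{-1/2}E\langle\xi,\bar d\rangle .$$
Gaussian integration by parts gives $E\langle\xi,\bar d\rangle=\sqrt\tau\,E(\sum_j\rho_j\|d_j\|_{\rm F}^2-\|\bar d\|_{\rm F}^2)$. Hence $2\phi'(\tau)=E\|\bar d\|_{\rm F}^2$. Averaging over $\tau$ shows that $E\|\hat F-F\|_{\rm F}^2=2\phi(w_2)/w_2$. Keeping only the $j$th term of the sum gives $\phi(w_2)\le\log(1/\pi_j)+w_2\|d_j\|_{\rm F}^2/2$. ∎

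**Proof of Lemma 4.2.** The case $q=p$ is trivial. Passing to orthogonal complements preserves the largest angle, so assume $q\le p/2$. The squared sines $s_1,\dots,s_q$ of the principal angles, in random order, have density on $(0,1)^q$ proportional to
$$\prod_is_i^{(p-2q-1)/2}(1-s_i)^{-1/2}\prod_{i<j}|s_i-s_j| .$$
This is the null law of one minus the squared canonical correlations (Muirhead, 1982, Section 11.3).

In the integral over $(0,\eta)^q$, bound $(1-s_i)^{-1/2}$ below by one and rescale each variable by $\eta$. The resulting power of $\eta$ is $q(p-2q-1)/2+q(q-1)/2+q=q(p-q)/2$. So the probability is at least $\eta^{q(p-q)/2}$ times
$$E\prod_i(1-s_i)^{1/2}=E|\det(V^\top U)|\ge E\det(V^\top U)^2 .$$
By the Cauchy–Binet formula, the squared $q\times q$ minors of $V$ sum to one. Each has the law of $\det(V^\top U)^2$, so the last expectation is $1/\binom pq$. ∎

**Proof of Lemma 4.3.** Assume $q<p$, and complete $U$ to an orthogonal matrix $(U,U_\perp)$. Put $X_1=U^\top X$, $X_2=U_\perp^\top X$, $\Pi=\Pi_{X_1}$ and $a=\sigma_q(X_1)$. The matrix $X_2$ is standard Gaussian and independent of $X_1$.

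Let $\hat V$ and $\Sigma$ hold the leading right singular vectors and singular values of $X$, so that $\|\Sigma^{-1}\|\le1/a$. Put $S=U_\perp^\top\hat U$, whose norm is $\|\sin\Theta(\hat U,U)\|$. From $X^\top\hat U=\hat V\Sigma$ we get $(I-\Pi)\hat V=(I-\Pi)X_2^\top S\Sigma^{-1}$. Therefore
$$S=X_2\hat V\Sigma^{-1}=X_2\Pi\hat V\Sigma^{-1}+X_2(I-\Pi)X_2^\top S\Sigma^{-2}.$$
When $a>\|X_2\|$, taking norms gives
$$\|S\|\le\frac{a\|X_2\Pi\|}{a^2-\|X_2\|^2}\le\frac{\|X_2\Pi\|}{a-\|X_2\|}.$$

After a rotation of the columns, $X_1=(M_1+G_1,\ G_2)$, where $M_1$ is $q\times q$ and $\sigma_q^2(M_1)=\lambda$. Let $y=\sqrt\eta\,\gamma/4$ and $x=y-2\sqrt p$. Then $x\ge y/2$. By (9), with probability at least $1-4e^{-x^2/2}$,
$$\|X_2\Pi\|\le y,\qquad\|X_2\|\le\sqrt n+y,\qquad\|G_1\|\le y,\qquad\min_{\|v\|=1}\|G_2^\top v\|\ge\sqrt n-y .$$
On this event $a^2\ge(\sqrt\lambda-y)_+^2+(\sqrt n-y)_+^2$, so $a\ge\sqrt{n+\lambda}-\sqrt2\,y$. It follows that $a-\|X_2\|\ge\gamma-3y\ge\gamma/4$, and hence $\|S\|\le\sqrt\eta$. Finally, $x^2/2\ge\eta\gamma^2/128$. ∎
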